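\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{\bfseries Which Features of a Conditional Distribution Can Be Tested under Covariate-Dependent Higher-Order Moments?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for testing that a smooth feature of the conditional distribution is constant in $q$ covariates. The conditional mean has H\"older smoothness $\tau$, while the rest of the distribution has only smoothness $\gamma\in[0,\tau]$. Locally, every nondegenerate feature belongs to one of four types, and its detection rate is $n^{-1/2}\vee n^{-2s/(2s+q)}$ with $s=\infty$, $2\tau$, $\tau+\gamma$ or $2\gamma$. When higher-order moments are unrestricted, root-$n$ detection is accordingly possible always, exactly when $\tau\ge q/4$, exactly when $\tau\ge q/2$, or never. A Cram\'er--von Mises-type test attains these rates, and it needs no smoothness of the design density in the root-$n$ range. Among continuous translation-invariant dispersion indices, only the level sets of the variance and of the Kolm indices can be tested at the root-$n$ rate with unrestricted higher-order moments and $\tau<q/2$. Among scale-invariant indices, only those of the generalized entropy family can. These are the subgroup-decomposable inequality indices.
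\end{abstract}

\section{Introduction}

Many specification questions in nonparametric regression ask whether one feature of the conditional distribution is the same at all covariate values. Homoskedasticity is the leading example. Constant skewness, constant kurtosis and a constant index of inequality are others. Each of these hypotheses restricts a single number attached to the conditional distribution, and a test of it should keep its level when the remaining features move with the covariates.

Let $P_x$ be the law of $Y$ given $X=x\in\R^q$, and let $\theta$ be a real functional. The null hypothesis is
\[
H_0:\ \theta(P_x)\text{ does not depend on }x.
\]
For the variance, \citet{FS} construct tests that are robust in a strong sense. They assume that the design density is smooth and that the conditional mean has smoothness $\tau>q$. They assume no smoothness of the higher-order conditional moments, and they still obtain power against Pitman alternatives at the rate $n^{-1/2}$. In their male hourly-earnings data, invariance of the error distribution is rejected but constant variance is not, and they leave open which feature is responsible. This raises two questions. For which features does such a robust test exist, and what does robustness cost?

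Existing optimality results for this problem mainly concern the variance. \citet{KK} find separation rates for heteroskedasticity under a univariate fixed design. For estimating a constant variance under random design, the root-$n$ threshold $\tau=q/4$ appears in \citet{R08} and \citet{SGWH}, and \citet{AL} establish it for rough design densities and covariate-dependent error laws. We do not claim this threshold for the variance as new.

Three other lines of work are closely related. \citet{BM} and \citet{KP} obtain the rate $n^{-4\tau/(4\tau+q)}$ for integral functionals of a density, and \citet{R08,R09} obtain its analogue for particular functionals of two regression functions with different smoothness. \citet{JS} separate mixed-bias from squared-bias regimes for linear functionals of generalized regressions, in a framework without smoothness. Finally, the elicitation literature characterizes the features that are defined by a moment condition \citep{SPWZ}, and \citet{NR} connect such conditions, including those that hold given a second feature, to calibration. These results do not determine the detection rate of a general feature when only a few conditional moments are smooth, or identify the features that share the robustness of the variance.

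This paper does both. First, we classify smooth features into four types by the curvature of their level sets, and we find the exact detection rate of each type for every dimension and every smoothness (Theorem~\ref{main}). The third central moment needs twice as much smoothness of the mean as the variance does. Standardized skewness and the Gini coefficient need smoothness beyond the mean, however smooth the mean is. Second, we give a test that attains these rates, including at the boundary of the root-$n$ range. Third, for invariant dispersion indices we drop differentiability and show that the robustness of the variance singles out the decomposable families of \citet{Sh80,Sh84} and \citet{BC} (Theorem~\ref{axiom}). Decomposability, which was introduced as an accounting axiom, thus has an exact statistical meaning.

Section~\ref{sec2} states the hypotheses and defines the test. Section~\ref{sec3} gives the classification and the rates. Section~\ref{sec4} applies them to measures of shape and inequality, and Section~\ref{sec5} concludes. All proofs not given in the text are in Appendix~A.

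\section{Hypotheses and Test Statistics}\label{sec2}

\subsection{The Hypotheses}

We observe $n$ i.i.d.\ copies of $(Y,X)$, where $Y$ lies in a compact interval $I$ and $X$ has density $f$ on $[0,1]^q$. Fix $p\ge1$. For a finite signed measure $u$ on $I$, write
\[
m(u)=\int(y,\ldots,y^p)^\top du,\qquad \nu(u)=\int\Phi\,du .
\]
Here $\Phi$ is a continuous map from $I$ into a separable Hilbert space $\mathbb H=\R^p\oplus\mathbb H'$, with first block $(y,\ldots,y^p)$. Thus $m$ is the first block of $\nu$. Put $m_x=m(P_x)$ and $\nu_x=\nu(P_x)$. The moments $m_x$ will have smoothness $\tau>0$, and the rest of $P_x$ smoothness $\gamma\in[0,\tau]$. The setting of \citet{FS} corresponds to $p=1$ and $\gamma=0$.

A \emph{smooth feature} is a functional $\theta(P)=F(\nu(P))$ with $F$ infinitely differentiable. Smooth functions of finitely many expectations are examples. So is the Gini coefficient, for which $\mathbb H'=L^2(I)$ and the second block of $\nu(P)$ is the distribution function.

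Fix a nonconstant $\pi\in C^\infty([0,1]^q)$. The null hypothesis and the Pitman alternative are
\[
H_0:\ \theta(P_x)\equiv c\ \text{ for some }c,\qquad
H_1(\rho):\ \theta(P_x)\equiv c+\rho\,\pi(x)\ \text{ for some }c .
\]
The minimax risk is
\[
R_n(\rho)=\inf_\varphi\Big\{\sup_{H_0}\E\varphi+\sup_{H_1(\rho)}\E(1-\varphi)\Big\},
\]
where $\varphi$ ranges over all tests and the suprema are over the model of Assumptions 1--3 below. We call $\rho_n$ the \emph{detection rate} if
\[
\lim_{A\to\infty}\limsup_nR_n(A\rho_n)=0\quad\text{and}\quad\lim_{A\to0}\liminf_nR_n(A\rho_n)=1 .
\]

Suppose that every $P_x$ lies in a set $\mathcal Q$ of laws. Let $J\supset\theta(\mathcal Q)$ be a compact interval and let $\mathcal D\supset\nu(\mathcal Q)$ be closed, bounded and convex. A \emph{moment function} for $\theta$ on $\mathcal Q$ is a function $\Psi$, smooth near $\mathcal D\times J$ and with derivatives of orders $0,\ldots,4$ bounded on that set, such that
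\begin{equation}\label{mf}
\Psi(\nu(P),c)=\Lambda(P,c)\{\theta(P)-c\}\quad(P\in\mathcal Q,\ c\in J),\qquad \inf\Lambda>0 .
\end{equation}
Table~\ref{types} lists four forms of $\Psi$, each with an effective smoothness $s$. For forms 0--2 we require $\mathcal D$ to be the product of a subset of $\R^p$ and a ball of $\mathbb H'$. Form 3 includes $\Psi=F(\nu)-c$. For $s>0$, set
\begin{equation}\label{rate}
\rho_n=\begin{cases}n^{-1/2},& s\ge q/2,\\ n^{-2s/(2s+q)},&0<s<q/2.\end{cases}
\end{equation}

\begin{table}[ht]\centering\small
\caption{The four forms of moment function}\label{types}
\begin{tabular}{clccl}\toprule
$k$&$\Psi(\nu,c)$&$(t_1,t_2)$&$s=t_1+t_2$&Root-$n$ detection when $\gamma=0$\\\midrule
0&$\langle\phi(c),\nu\rangle-g(c)$&--&$\infty$&always\\
1&$\langle\phi(c),\nu\rangle-g(m,c)$&$(\tau,\tau)$&$2\tau$&iff $\tau\ge q/4$\\
2&$\langle\phi(m,c),\nu\rangle-g(m,c)$&$(\tau,\gamma)$&$\tau+\gamma$&iff $\tau\ge q/2$\\
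3&unrestricted&$(\gamma,\gamma)$&$2\gamma$&never\\\bottomrule
\end{tabular}

\smallskip{\footnotesize\emph{Notes:} The last column refers to features of type $k$, defined in Section~\ref{basic}.}
\end{table}

\subsection{Test Statistics}

Split the sample into a pilot fold and four further folds $\mathcal I_0,\ldots,\mathcal I_3$, each of size $N=\lfloor n/5\rfloor$. Let $Z_i=\Phi(Y_i)$. The pilot fold gives piecewise polynomial estimators $\hat\nu_x\in\mathcal D$ and $\hat f$, specified in Section~\ref{upperproof}. With $D$ denoting differentiation in $\nu$, let $M_j=D^j\Psi(\hat\nu_x,c)/j!$, a symmetric $j$-linear form.

For $l=1,2,3$, fold $\mathcal I_l$ gives an undersmoothed estimator $\hat d_l(x)$ of $\nu_x-\hat\nu_x$, defined below. For $i\in\mathcal I_0$ put $\hat d_0=Z_i-\hat\nu_{X_i}$ and
\begin{align*}
U_i(c)&=M_0+M_1[\hat d_0]+M_2[\hat d_0,\hat d_1+\hat d_2]+\sum_{1\le l<l'\le3}M_3[\hat d_0,\hat d_l,\hat d_{l'}],\\
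V(x,c)&=M_2[\hat d_1,\hat d_2]+2M_3[\hat d_1,\hat d_2,\hat d_3].
\end{align*}
The first line is evaluated at $X_i$ and the second at $x$.

\emph{The case $s\ge q/2$.} Choose disjoint small balls in the unit cube, centered at a unisolvent set for the polynomials of degree less than $\tau$. Take them so small that interpolation at any one point from each ball has uniformly bounded Lagrange polynomials. Partition $[0,1]^q$ into cubes of side $h=1/\lceil n^{1/q}\rceil$ and rescale the balls into each cube. Call a cube \emph{complete} if it contains a covariate from $\mathcal I_0$ and each of its balls contains a covariate from each of $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Whenever there is a choice, retain the smallest index. Let $\mathcal A\subset\mathcal I_0$ be the retained indices, one per complete cube. In such a cube, $\hat d_l(x)+\hat\nu_x$ is the polynomial interpolating the retained $Z_j$ of fold $l$. Set
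\[
\hat T_n(x,c)=\frac1n\sum_{i\in\mathcal A}\{U_i(c)-V(X_i,c)\}1(X_i\le x).
\]
This construction does not use $\hat f$.

\emph{The case $0<s<q/2$.} Let $K_h$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $s$ on cubes of side $h$, and put
\[
\hat d_l(x)=\frac1{N\hat f(x)}\sum_{j\in\mathcal I_l}K_h(x,X_j)(Z_j-\hat\nu_x).
\]
With $w=n^{-1/(2s+q)}$, use $h=h_2\asymp w^2$ in the terms containing $M_2$ and $h=h_3\asymp w^{3/2}$ in those containing $M_3$. Set
\[
\hat T_n(x,c)=\frac1N\sum_{i\in\mathcal I_0}U_i(c)1(X_i\le x)-\int_{x'\le x}V(x',c)\hat f(x')\,dx' .
\]

In both cases the Cram\'er--von Mises-type statistic is
\[
\widehat{CvM}_n=\inf_{c\in J}\|\hat T_n(\cdot,c)\|_2^2,
\]
where the norm is that of $L^2([0,1]^q)$. It does not depend on $\pi$.

\begin{remark}
For the variance, $U_i(c)-V(X_i,c)=(Y_i-\tilde Y_1)(Y_i-\tilde Y_2)-c$, where $\tilde Y_l$ is the prediction from fold $l$. This is the form of the mark used by \citet{FS}. In general, $U_i-V$ is a higher-order bias correction in the sense of \citet{R08}. The cubic term follows \citet{KP} and \citet{TLRV}, and the use of separate folds follows \citet{NeR}.
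\end{remark}

\section{Asymptotic Theory}\label{sec3}

\subsection{Basic Assumptions}\label{basic}

Fix $L\ge1$. For $t>0$ and $r=\lceil t\rceil-1$, let $\mathcal C^t(L)$ be the class of functions on $[0,1]^q$ whose partial derivatives of orders $1,\ldots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(t-r)$-H\"older with constant $L$. Let $\mathcal C^0(L)$ contain all measurable functions. The first three assumptions define the model. The last two concern the feature near a reference law $P_0$.

\begin{description}
\item Assumption 1. $L^{-1}\le f\le L$.
\item Assumption 2. $P_x\in\mathcal Q$ for all $x$. The coordinates of $m_x$ belong to $\mathcal C^\tau(L)$. For every measurable $g:I\to[-1,1]$, the function $x\mapsto\int g\,dP_x$ belongs to $\mathcal C^\gamma(L)$.
\item Assumption 3. If $0<s<q/2$, then $f\in\mathcal C^s(L)$.
\item Assumption 4. $\theta=F\circ\nu$, where $F$ is infinitely differentiable near $\nu(P_0)$.
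\item Assumption 5 (Nondegeneracy). The functions $1,y,\ldots,y^p$ and $DF(\nu(P_0))[\Phi(y)]$ are linearly independent in $L^2(P_0)$.
\end{description}

\begin{remark}
The density $f$ is unknown throughout. Taking $\gamma\le\tau$ loses nothing, because smoothness of the law implies smoothness of its moments. For the variance with $p=1$, Assumption 5 says that $P_0$ has at least three support points.
\end{remark}

Let $\mathcal P_\eta$ be the convex set of laws $P$ on $I$ with $\|\nu(P)-\nu(P_0)\|<\eta$. A \emph{direction} is a finite signed measure of total mass zero. For directions $u,v$, write
\[
\dot\theta_P(u)=DF(\nu(P))[\nu(u)],\qquad\ddot\theta_P(u,v)=D^2F(\nu(P))[\nu(u),\nu(v)].
\]
Call $u$ \emph{tangent} at $P$ if $\dot\theta_P(u)=0$, and a \emph{shape direction} if $m(u)=0$. Shape directions change only the higher-order moments. Consider the following conditions, each required for all $P$ in some $\mathcal P_\eta$ and all $u,v$ tangent at $P$:
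\begin{itemize}
\item[(C0)] $\ddot\theta_P(u,v)=0$;
\item[(C1)] $\ddot\theta_P(u,v)=0$ whenever $v$ is a shape direction;
\item[(C2)] $\ddot\theta_P(u,v)=0$ whenever $u$ and $v$ are both shape directions.
\end{itemize}
The \emph{type} of $\theta$ at $P_0$ is the smallest $k$ for which (C$k$) holds, and is 3 if none holds. The next proposition turns these differential conditions into moment restrictions.

\begin{proposition}\label{structure}
Suppose Assumptions 4 and 5 hold and $\theta$ has type $k$ at $P_0$. Then, for all sufficiently small $\eta$, $\theta$ has a moment function of form $k$ on $\mathcal P_\eta$.
\end{proposition}

\subsection{Size and Power}

Let $\Gamma_n=n^{-1}\sum_{i\in\mathcal A}\delta_{X_i}$ if $s\ge q/2$, and let $\Gamma_n$ be the law of $X$ otherwise. Define
\[
T_n(x,c)=\int_{x'\le x}\Psi(\nu_{x'},c)\,\Gamma_n(dx').
\]
Under $H_0$, this process vanishes at the true value of $c$. The following results hold for any set $\mathcal Q$, local or not.

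\begin{theorem}\label{upper}
Suppose $\theta$ has a moment function of form $k$ on $\mathcal Q$, with $s>0$. Then there is a constant $C_0$ such that, for all large $n$ and all distributions satisfying Assumptions 1--3,
\[
\E\sup_{c\in J}\|\hat T_n(\cdot,c)-T_n(\cdot,c)\|_2\le C_0\rho_n .
\]
\end{theorem}

\begin{corollary}\label{power}
Under the conditions of Theorem~\ref{upper}, the test that rejects when $\widehat{CvM}_n>(C_0\rho_n/\alpha)^2$ has size at most $\alpha$. There is a constant $C_\pi$ such that its power against $H_1(\rho)$ is at least $1-\alpha-C_\pi/n$ whenever $\rho\ge C_\pi\rho_n/\alpha$.
\end{corollary}

\subsection{Optimal Detection Rates}

The lower bound needs $\theta$ to be smooth only along one three-parameter family. This will allow us to treat nonsmooth indices in Section~\ref{sec4}.

\begin{theorem}\label{lower}
Let $u,v,e$ be directions with bounded densities relative to a law $P_*$, and let $m(e)=0$. Suppose that, for $(a,b,z)$ near $0$, the law $P_*+au+bv+ze$ lies in $\mathcal Q$ and $\Theta(a,b,z)=\theta(P_*+au+bv+ze)$ is infinitely differentiable, with
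\[
\Theta_a(0)=\Theta_b(0)=0,\qquad\Theta_z(0)\ne0 .
\]
\begin{enumerate}
\item[(i)] For all small $\rho$, $R_n(\rho)\ge1-C\sqrt n\,\rho$.
\item[(ii)] Suppose also that $\Theta_{ab}(0)\neq0$. Let $t_1\ge t_2$ belong to $\{\gamma,\tau\}$, with $t_1=\tau$ unless $m(u)=0$ and $t_2=\tau$ unless $m(v)=0$. Put $s=t_1+t_2$. If $0<s<q/2$, then $R_n(\rho)\ge1-C\rho/\rho_n$ for all large $n$ and all $\rho\le\rho_n$. If $s=0$, then $R_n(\rho)=1$ for every $n$ and every sufficiently small $\rho$.
\end{enumerate}
These bounds hold even if $X$ is known to be uniform and $c=\theta(P_*)$ is known.
\end{theorem}

Combining these results gives the main theorem.

\begin{theorem}[Classification]\label{main}
Suppose Assumptions 4 and 5 hold, and let $\mathcal Q=\mathcal P_\eta$ with $\eta$ sufficiently small. Let $q\ge1$, $\tau>0$ and $0\le\gamma\le\tau$ be arbitrary. According as $\theta$ has type $0$, $1$, $2$ or $3$ at $P_0$, put
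\[
s=\infty,\qquad s=2\tau,\qquad s=\tau+\gamma,\qquad s=2\gamma .
\]
If $s>0$, then the detection rate under Assumptions 1--3 is $\rho_n$ in \eqref{rate}, and the test of Corollary~\ref{power} attains it. If $s=0$, then $R_n(\rho)=1$ for every $n$ and every sufficiently small $\rho$.
\end{theorem}

The upper bound for $s\ge q/2$ does not use Assumption 3, and the lower bounds use a uniform design. We therefore have the following.

\begin{corollary}
In the setting of Theorem~\ref{main}, under Assumptions 1 and 2 alone, the detection rate is $n^{-1/2}$ if and only if $s\ge q/2$. In particular, the last column of Table~\ref{types} holds.
\end{corollary}

\begin{remark}[The Cost of Robustness]
When $\gamma=\tau$, types 1, 2 and 3 have the same rate, so a model with a single smoothness index cannot tell them apart. For $\tau<q/2$, lowering $\gamma$ from $\tau$ to $0$ leaves the rate unchanged exactly for types 0 and 1. With $p=1$, each level set of such a feature is locally the zero set of $\E\phi(Y)-g(\E Y)$ for some real functions $\phi$ and $g$. This index is decomposable: its value in a pooled population is determined by the shares, means and index values of the subgroups.
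\end{remark}

\section{Application to Measures of Shape and Inequality}\label{sec4}

\subsection{Standard Features}

For the usual features no localization is needed. Let $I\subset(0,\infty)$, and let $\mathcal Q$ contain all laws on $I$ with variance $\sigma^2\ge\sigma_0^2$, where $\sigma_0>0$ is small. The variance bound is needed only for standardized moments. Write $\mu=\E Y$ and $\varepsilon=Y-\mu$, and let $G_P$ be the distribution function of $P$. The rates of Theorem~\ref{main} hold on all of $\mathcal Q$, with the types in Table~\ref{examples}.

\begin{table}[ht]\centering\small
\caption{Types of standard features}\label{examples}
\begin{tabular}{llcc}\toprule
Feature&Moment function&$p$&Type\\\midrule
$\E\phi(Y)$, $\phi$ continuous and not affine&$\E\phi(Y)-c$&1&0\\
Variance&$\E Y^2-\mu^2-c$&1&1\\
Kolm, $\E e^{t\varepsilon}$, $t\ne0$&$\E e^{tY}-ce^{t\mu}$&1&1\\
Generalized entropy, $\E(Y/\mu)^t$, $t\ne0,1$&$\E Y^t-c\mu^t$&1&1\\
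\quad Theil index&$\E[Y\log Y]-\mu\log\mu-c\mu$&1&1\\
\quad Mean log deviation&$\log\mu-\E\log Y-c$&1&1\\
Central moment of order $j\ge3$&$\E\varepsilon^j-c$&1&2\\
Skewness&$\E\varepsilon^3-c\sigma^3$&1, 2&3, 1\\
Kurtosis&$\E\varepsilon^4-c\sigma^4$&1, 2&3, 2\\
Gini coefficient&$\int_IG_P(1-G_P)-c\mu$&any&3\\\bottomrule
\end{tabular}
\end{table}

Each listed $\Psi$ has the stated form, which gives the upper bounds. For the lower bounds, take $P_*$ with a positive nonpolynomial density, nonzero skewness and variance above $\sigma_0^2$. Differentiating $\Psi(\nu(P),\theta(P))=0$ twice shows that, for tangent $u$ and $v$, $\ddot\theta(u,v)$ is a nonzero multiple of $D^2\Psi[\nu(u),\nu(v)]$. This last quantity is as follows.
\begin{itemize}
\item In the type 1 entries it is $-D_m^2g[m(u),m(v)]$, and $D_m^2g\ne0$.
\item In the type 2 entries, with $v$ a shape direction, it is $-j\int y\,du\int(y-\mu)^{j-1}dv$, where $j=4$ for kurtosis.
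\item For skewness and kurtosis with $p=1$ and a shape direction $u=v$, it is a nonzero multiple of $(\int y^2dv)^2$.
\item For the Gini coefficient and a shape direction $u=v$, it is $-2\int_Iv((-\infty,y])^2dy$.
\end{itemize}
Since the powers of $y$ are linearly independent, each expression is nonzero for suitable tangent directions. Theorem~\ref{lower} then gives the lower bounds.

These entries show what it takes to attribute a rejection of error invariance, such as the one found by \citet{FS}, to asymmetry. If only the mean is smooth, a root-$n$ test of the third central moment exists exactly when $\tau\ge q/2$, and none exists for standardized skewness. If the variance is as smooth as the mean, standardized skewness can be tested at that rate exactly when $\tau\ge q/4$.

\subsection{A Characterization of the Decomposable Indices}

We now drop Assumptions 4 and 5. A \emph{dispersion index} is a functional $\theta$ on the compactly supported laws on $\R$, or on $(0,\infty)$, with two properties. It is weakly continuous on the laws on each compact interval. For every nondegenerate $Q$ with mean $\mu$, the map $t\mapsto\theta((1-t)\delta_\mu+tQ)$ is strictly increasing on $[0,1]$. The second property is implied by the strict Pigou--Dalton transfer principle.

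An index on $\R$ is \emph{absolute} if it is translation invariant. An index on $(0,\infty)$ is \emph{relative} if it is scale invariant.

\begin{theorem}\label{axiom}
Let $p=1$ and $\gamma=0$, let $\mathcal Q$ contain all laws on $I$, and let $\theta$ be an absolute or relative dispersion index.
\begin{enumerate}
\item[(i)] Suppose two laws with the same mean and the same index have a mixture with a different index. If $I$ contains their supports, then there is a fixed alternative against which the power of every test of $H_0$ is at most its size, for all $n$ and $\tau$.
\item[(ii)] Suppose there are no such laws, and let $\inf\theta<c<\sup\theta$. Then there is a continuous $\psi$ such that $\theta(P)-c$ always has the sign of
\[
\vartheta(P)=\E_P\psi(Y-\mu)\ \ \text{(absolute)},\qquad\vartheta(P)=\E_P\psi(Y/\mu)\ \ \text{(relative)}.
\]
For testing $\theta(P_x)\equiv c$ against $\vartheta(P_x)\equiv\rho\pi(x)$, exactly one of the following holds.
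\begin{enumerate}
\item[(a)] The set $\{\theta=c\}$ is a level set of the variance or of a Kolm index in the absolute case, or of a generalized entropy index in the relative case. Root-$n$ detection is possible whenever $\tau\ge q/4$.
\item[(b)] For all sufficiently large $I$ and all $\tau<q/2$, no test detects at a rate faster than $n^{-2\tau/(2\tau+q)}$. In particular, root-$n$ detection is impossible.
\end{enumerate}
\end{enumerate}
\end{theorem}

Here generalized entropy includes the Theil index and the mean log deviation, and the exponential indices of \citet{Kolm} are taken with either sign of $t$. The families in (a) are those that \citet{Sh80,Sh84} and \citet{BC} derive from subgroup decomposability. Theorem~\ref{axiom} derives them from the existence of a robust test. The mean absolute deviation, on which the test of \citet{Gl} is based, falls under (b).

\section{Concluding Remarks}\label{sec5}

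The cost of covariate-dependent higher-order moments is determined by how the level sets of a feature curve in shape directions. Four cases arise, and we have found the exact detection rate in each. Among invariant dispersion indices, the robustness of the variance is shared only by those with the level sets of the decomposable families.

Our results concern rates. The critical values depend on the smoothness constants, and we have not studied bootstrap calibration or adaptation to $(\tau,\gamma)$. Unlike \citet{FS}, we assume a bounded response and a design density bounded away from zero. Below the root-$n$ threshold we also assume a smooth design. The estimation results of \citet{AL} suggest that some such assumption is needed there when $\tau>1$.

\appendix
\section{Proofs}

The letter $C$ denotes constants that may depend on the feature and the model parameters, but not on $n$ or on the distribution within the model.

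\subsection{Proof of Proposition~\ref{structure}}\label{structureproof}

By Assumption 5 there are directions $u_1,\ldots,u_p,e$ with bounded densities relative to $P_0$ such that $m(u_j)$ is the $j$th unit vector, $m(e)=0$ and $\dot\theta_{P_0}(e)=1$. Choose $\eta_1$ so that $F$ and its first four derivatives are bounded on the closed $\eta_1$-ball around $\nu(P_0)$, and $1/2\le\dot\theta_P(e)\le2$ on $\mathcal P_{\eta_1}$. For $k=3$, take $\Psi=F-c$ on this ball. For $k\le2$, shrink $\eta_1$ so that (C$k$) holds on $\mathcal P_{\eta_1}$. Note that (C0) implies (C1), which implies (C2).

By the implicit function theorem, there are a closed box around $(m^0,\theta(P_0))$, where $m^0=m(P_0)$, and a function $z$, smooth near the box, such that
\[
P_{m,c}=P_0+\sum_j(m_j-m^0_j)u_j+z(m,c)e
\]
belongs to $\mathcal P_{\eta_1}$, has moments $m$ and satisfies $\theta(P_{m,c})=c$. Let $J$ be the last side of the box. Take $\eta\le\eta_1$ so small that $(m(P),\theta(P))$ lies in the box for all $P\in\mathcal P_\eta$. Define
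\begin{equation}\label{psidef}
\phi(m,c)=\frac{\nabla F(\nu(P_{m,c}))}{\dot\theta_{P_{m,c}}(e)},\qquad\Psi(\nu,c)=\langle\phi(m,c),\nu-\nu(P_{m,c})\rangle .
\end{equation}
This function has form 2.

\emph{Under (C2).} Let $P\in\mathcal P_\eta$, $c\in J$ and $m=m(P)$. Then $v=P-P_{m,c}$ is a shape direction. Put $Q_t=P_{m,c}+tv\in\mathcal P_{\eta_1}$ and $\bar\theta(t)=\theta(Q_t)$ for $t\in[0,1]$. With $b_t=\bar\theta'(t)/\dot\theta_{Q_t}(e)$, the shape direction $v_t=v-b_te$ is tangent at $Q_t$. Hence
\[
\bar\theta''(t)=\ddot\theta_{Q_t}(v_t,v_t)+b_t\ddot\theta_{Q_t}(e,v+v_t)=b_t\ddot\theta_{Q_t}(e,v+v_t).
\]
Thus $\bar\theta''$ is $\bar\theta'$ times a continuous function bounded by $C$, and $\bar\theta'(t)$ is $\bar\theta'(0)$ times a factor between $\exp(-C)$ and $\exp(C)$. Since $\theta(P)-c=\int_0^1\bar\theta'$ and $\bar\theta'(0)=\dot\theta_{P_{m,c}}(e)\Psi(\nu(P),c)$, this proves \eqref{mf}.

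\emph{Under (C1).} Fix a shape direction $v$ and let $b=\langle\phi(m,c),\nu(v)\rangle=\dot\theta(v)/\dot\theta(e)$, with derivatives taken at $P_{m,c}$. Both $\partial_{m_j}P_{m,c}$ and the shape direction $v-be$ are tangent there. Therefore
\[
\partial_{m_j}b=\ddot\theta(\partial_{m_j}P_{m,c},\,v-be)/\dot\theta(e)=0 .
\]
Replacing $\phi(m,c)$ by $\phi(m^0,c)$ in \eqref{psidef} thus leaves every value $\Psi(\nu(P),c)$ unchanged. The result has form 1, with $g(m,c)=\langle\phi(m^0,c),\nu(P_{m,c})\rangle$.

\emph{Under (C0).} Differentiating $\theta(P_{m,c})=c$ twice gives
\[
\dot\theta(e)\,\partial_{m_j}\partial_{m_l}z=-\ddot\theta(\partial_{m_j}P_{m,c},\partial_{m_l}P_{m,c})=0 .
\]
So $g$ is affine in $m$. Its linear part can be absorbed into $\phi$, which gives form 0.\qed

\subsection{Proof of Theorem~\ref{upper}}\label{upperproof}

\emph{Step 1: seminorms.} For form 0 we have $M_2=M_3=0$ and the Taylor expansion below is exact, so only the variance bound in Step 4 is needed. For forms 1--3 and $i=1,2$, let $|v|_i$ be the norm of the first block of $v\in\mathbb H$ if Table~\ref{types} lists $t_i$ as $\tau$, and the full norm if it lists $t_i$ as $\gamma$. Inspection of the three forms gives, for $j=2,3,4$,
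\begin{equation}\label{blocks}
|D^j\Psi[v_1,\ldots,v_j]|\le C\sum_l|v_l|_2\prod_{l'\ne l}|v_{l'}|_1\quad\text{on }\mathcal D\times J .
\end{equation}
Recall that $t_1\ge t_2$, so that $t_1\ge s/2$. Put $w=n^{-1/(2s+q)}$.

We use the following consequence of Taylor's theorem. Suppose a signed measure of bounded total variation is supported within distance $Ch$ of $x$ and reproduces the value at $x$ of all polynomials of degree less than $t$. Then it reproduces the value of any member of $\mathcal C^t(C)$ with error $O(h^t)$. This applies to $m_x$ with $t=\tau$. It applies to $\nu_x$ with $t=\gamma$, by taking inner products with unit vectors and using Assumption 2. For $\gamma=0$ the error is $O(1)$ by boundedness.

\emph{Step 2: pilots.} For $t>0$, fit polynomials of degree less than $t$ by least squares on cubes of side $\bar h\asymp n^{-1/(2t+q)}$, using a rescaled orthonormal basis on the unit cube. Set the fit to zero on any cube where the Gram matrix, divided by $N\bar h^q$, has an eigenvalue below $1/(2L)$. For $t=0$, set the fit to zero everywhere. Use $t=\tau$ for the first block of $Z$ and $t=\gamma$ for the second. Let $\hat\nu_x$ be the projection of the result onto $\mathcal D$. When $s<q/2$, let $\hat f(x)$ be the pilot average of $K_{\bar h}(x,X_j)$ with $\bar h\asymp w$, truncated to $[1/L,L]$.

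By Bernstein's inequality, a given cube is discarded with probability at most $C\exp(-N\bar h^q/C)$. Otherwise the fit reproduces polynomials. Its error is then at most $C\bar h^t$ plus a constant times the norm of a local average whose mean is $O(\bar h^t)$. By Rosenthal's inequality in Hilbert space, the fluctuation of this average is $O((N\bar h^q)^{-1/2})$ in every $L^r$. The same bias and fluctuation bounds hold for $\hat f$. Projection onto $\mathcal D$ is nonexpansive, and it acts blockwise for forms 1 and 2.

Write $\Delta=\nu_x-\hat\nu_x$. Since $n^{-t/(2t+q)}\le w^t$ for $t\le s$, we obtain, uniformly in $x$ and for each fixed $r$,
\begin{equation}\label{pilot}
\E|\Delta|_i^r\le Cw^{rt_i}\quad(i=1,2),\qquad\E|\hat f(x)-f(x)|^r\le Cw^{rs}.
\end{equation}
By Taylor's theorem and \eqref{blocks},
\begin{equation}\label{taylor}
\sup_c\Big|\Psi(\nu_x,c)-\sum_{j=0}^3M_j[\Delta,\ldots,\Delta]\Big|\le C|\Delta|_1^3|\Delta|_2 .
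\end{equation}
The expectation of the right side is at most $Cw^{3t_1+t_2}\le Cw^{2s}\le C\rho_n$.

\emph{Step 3: two identities.} If $d_l=\Delta+\beta_l$, then multilinearity and symmetry give
\begin{align}
M_2[\Delta,d_1+d_2]-M_2[d_1,d_2]&=M_2[\Delta,\Delta]-M_2[\beta_1,\beta_2],\label{id2}\\
\sum_{l<l'}M_3[\Delta,d_l,d_{l'}]-2M_3[d_1,d_2,d_3]&=M_3[\Delta,\Delta,\Delta]\nonumber\\
&\quad-\sum_{l<l'}M_3[\Delta,\beta_l,\beta_{l'}]-2M_3[\beta_1,\beta_2,\beta_3].\label{id3}
\end{align}
Suppose $|\beta_l|_i\le Ch^{t_i}$. By \eqref{blocks}, the terms containing $\beta$ in \eqref{id2} and \eqref{id3} are bounded, respectively, by
\begin{equation}\label{errs}
Ch^s\qquad\text{and}\qquad C\big(|\Delta|_1h^s+|\Delta|_2h^{2t_1}+h^{s+t_1}\big).
\end{equation}

These bounds are uniform in $c$. For the centered part $S$ of $\hat T_n$ we use, with any fixed $c_0\in J$,
\[
\sup_c\|S(\cdot,c)\|_2\le\|S(\cdot,c_0)\|_2+\int_J\|\partial_cS(\cdot,c)\|_2\,dc .
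\]
The process $\partial_c\hat T_n$ has the same form as $\hat T_n$, with the bounded forms $\partial_cM_j$ in place of $M_j$. It therefore suffices to bound the conditional variance at fixed $(x,c)$ by $C\rho_n^2$, using only boundedness of the forms.

\emph{Step 4: the case $s\ge q/2$.} Condition on the pilot fold and on all covariates. The summands of $\hat T_n$ are bounded, and they are independent because they use different cubes. The conditional variance is thus at most $C/n$.

Within a cube, $\hat d_0,\ldots,\hat d_3$ are independent. Their means are $\Delta$ and $\Delta+\beta_l$, where $|\beta_l|_i\le Ch^{t_i}$ by Step 1. By \eqref{taylor}--\eqref{errs} and the boundedness of $\Delta$, the conditional mean of $U_i(c)-V(X_i,c)$ differs from $\Psi(\nu_{X_i},c)$ by at most $C(h^s+|\Delta|_1^3|\Delta|_2)$. Bound the sum of these errors over $\mathcal A$ by the sum over $\mathcal I_0$, whose covariates are independent of the pilot. Since $h^s\le n^{-s/q}\le n^{-1/2}$, the expected bias is $O(n^{-1/2})$.

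\emph{Step 5: the case $0<s<q/2$.} Condition on the pilot fold only, and let $\zeta=f/\hat f$. Then
\[
\E\hat d_l(x)=\zeta(x)(\Delta+\beta),\qquad\beta=\frac1{f(x)}\int K_h(x,x')f(x')(\nu_{x'}-\hat\nu_x)\,dx'-\Delta .
\]
Because $f\in\mathcal C^s(L)$ and $t_i\le s$, Step 1 gives $|\beta|_i\le Ch^{t_i}$. Since $\hat f\zeta=f$, the conditional mean of $\hat T_n(x,c)$ is the integral over $\{x'\le x\}$, against $f$, of
\[
M_0+M_1[\Delta]+\zeta\cdot\{\text{left side of }\eqref{id2}\}+\zeta^2\cdot\{\text{left side of }\eqref{id3}\}.
\]
This differs from $\Psi(\nu_{x'},c)$ by at most the remainder \eqref{taylor} plus
\[
C\big(|\zeta-1||\Delta|_1|\Delta|_2+h_2^s+|\Delta|_1h_3^s+|\Delta|_2h_3^{2t_1}+h_3^{s+t_1}\big).
\]
By \eqref{pilot} and H\"older's inequality, the expectations of these five terms are bounded by constants times powers of $w$, with exponents
\[
2s,\qquad2s,\qquad t_1+3s/2,\qquad t_2+3t_1,\qquad3(s+t_1)/2 .
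\]
All are at least $2s$, and $w^{2s}=\rho_n$.

For the variance, note that $|K_h(x,x')|\le Ch^{-q}$ and that $K_h$ vanishes unless its arguments share a cube. After integration over $x'$ in the $V$ terms, $\hat T_n(x,c)$ is a fixed finite sum of multisample $U$-statistics. Each takes one observation from each of $r\le3$ independent folds. For $r=1$ the kernel is bounded. For $r=2,3$ it is at most $Ch_r^{-(r-1)q}$ and vanishes unless all $r$ covariates share a cube. Its conditional expectation given $j$ of its arguments then has second moment at most $Ch_r^{-(j-1)q}$. The Hoeffding decomposition bounds the variance by
\[
C\big(n^{-1}+n^{-2}h_2^{-q}+n^{-2}h_3^{-q}+n^{-3}h_3^{-2q}\big)\le C\big(w^{2s+q}+w^{4s}+w^{6s}\big)\le C\rho_n^2 .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{power}}

By Markov's inequality, $\sup_c\|\hat T_n-T_n\|_2\le C_0\rho_n/\alpha$ with probability at least $1-\alpha$. This gives the size bound.

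Choose cubes $B_+$ and $B_-$ with $\inf_{B_+}\pi-\sup_{B_-}\pi=2d>0$. Under $H_1(\rho)$, for each $c\in J$, either $\theta(P_x)-c\ge d\rho$ throughout $B_+$, or $\theta(P_x)-c\le-d\rho$ throughout $B_-$. Let $\chi_\pm\ge0$ be smooth, supported in the interior of $B_\pm$, and equal to one on a subcube $B_\pm'$. Then
\[
\int\chi_\pm(x)\Psi(\nu_x,c)\,\Gamma_n(dx)=(-1)^q\int T_n(x,c)\,\partial_1\cdots\partial_q\chi_\pm(x)\,dx .
\]
By \eqref{mf} and the Cauchy--Schwarz inequality, $\inf_c\|T_n(\cdot,c)\|_2\ge C^{-1}\rho\min_\pm\Gamma_n(B'_\pm)$.

If $s<q/2$, the last minimum is bounded below by Assumption 1. If $s\ge q/2$, each rescaled ball has probability of order $1/n$, so each cube is complete with probability bounded away from zero. The number of complete cubes inside $B'_\pm$ therefore has mean of order $n$. Changing one observation changes this number by at most two, so its variance is $O(n)$ by the Efron--Stein inequality. Hence $\min_\pm\Gamma_n(B_\pm')\ge1/C$ with probability at least $1-C/n$. The triangle inequality now gives the power bound.\qed

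\subsection{Proof of Theorem~\ref{lower}}

The proof uses correlated sign perturbations, as in \citet{R09}, and counts clusters of design points, as in \citet{SGWH}. The additional difficulty is to keep every perturbed law exactly on the prescribed level set while matching the two mixtures exactly at each design point.

Let $c_*=\Theta(0)$. By the implicit function theorem, $\Theta(a,b,z)=c_*+r$ has a smooth local solution $z=G(a,b,r)$. It satisfies
\[
G(0)=G_a(0)=G_b(0)=0,\qquad G_{ab}(0)=-\Theta_{ab}(0)/\Theta_z(0).
\]
Let $X$ be uniform. For (i), compare $P_x=P_*$ with $P_x=P_*+G(0,0,\rho\pi(x))e$. Both are in the model for small $\rho$, and the squared Hellinger distance between the two samples is at most $Cn\rho^2$. We turn to (ii).

\emph{Step 1: two priors.} Take $\chi\in C_c^\infty((-1,1)^q)$ with $\sum_{j\in\mathbb Z^q}\chi^2(\cdot-j)=1$. For independent Rademacher signs $\epsilon_j$ and $0<h\le1$, put
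\[
\xi=\xi(x)=\sum_j\epsilon_j\chi(x/h-j).
\]
Then $\xi$ is bounded, $\E\xi=0$ and $\E\xi^2=1$. For a small constant $\kappa$, let
\[
a=\kappa^2h^{t_1},\qquad b=\kappa h^{t_2},\qquad\rho=ab,\qquad\lambda=a/b\le\kappa .
\]
For a bounded deterministic function $\omega=\omega(x)$ chosen below, define
\begin{align*}
P_x^0&=P_*+a\omega\xi\,u+b\xi\,v+G(a\omega\xi,b\xi,0)\,e,\\
P_x^1&=P_*+b\xi\,v+G(0,b\xi,\rho\pi(x))\,e .
\end{align*}
For every choice of signs, $\theta(P^0_x)=c_*$ and $\theta(P_x^1)=c_*+\rho\pi(x)$.

\emph{Step 2: exact matching.} We choose $\omega$ so that $\E P_x^0=\E P^1_x$ for all $x$. Only the coefficients of $e$ need to be matched. Since $G_a(0)=0$, there are smooth $G_1,G_2,G_3$, with $G_2(0)=G_{ab}(0)$, such that
\begin{align*}
G(A,B,0)-G(0,B,0)&=A\{AG_1(A,B)+BG_2(A,B)\},\\
G(0,B,r)-G(0,B,0)&=rG_3(B,r).
\end{align*}
After division by $ab$, the matching condition is
\begin{equation}\label{match}
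\omega\,\E\big[\xi^2\{\lambda\omega G_1(\lambda b\omega\xi,b\xi)+G_2(\lambda b\omega\xi,b\xi)\}\big]=\pi\,\E G_3(b\xi,\lambda b^2\pi).
\end{equation}
Both sides are smooth functions of $(\omega,\lambda,b,\pi,x/h)$ and are periodic in $x/h$. At $\lambda=b=0$ the equation reads $\omega G_{ab}(0)=\pi G_3(0)$, where $G_{ab}(0)\ne0$. By the implicit function theorem and compactness, for small $\kappa$ equation \eqref{match} has a solution $\omega$ that is smooth in $(\pi,x/h)$. It and its derivatives are bounded uniformly in $\lambda,b\le\kappa$.

\emph{Step 3: membership in the model.} For each $j\ge0$, the $x$-derivatives of order $j$ of the coefficient of $u$ are $O(ah^{-j})$. Those of the coefficients of $v$ and $e$ are $O(bh^{-j})$. The first coefficient therefore lies in $\mathcal C^t(C\kappa)$ for $t\le t_1$, and the other two for $t\le t_2$. Now $t_2\ge\gamma$ and $m(e)=0$, and $u$ or $v$ affects $m_x$ only if its exponent is $\tau$. Assumption 2 thus holds for small $\kappa$. The densities $p_x^0,p_x^1$ relative to $P_*$ then also lie in $[1/2,3/2]$.

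\emph{Step 4: distance between the mixtures.} Condition on the design, and join $i$ to $j$ if $\|X_i-X_j\|_\infty<2h$. Different connected components involve disjoint sets of signs. Under either mixture, the responses in different components are therefore independent.

Write $p_x^l=\bar p_x+r_x^l$, where $\bar p_x$ is the common mean from Step 2. Then $\E r^l_x=0$, $|r_x^l|\le Cb$ and $|r_x^0-r_x^1|\le Ca$. For a component with $k$ points, expand the product of the $k$ densities. The terms with fewer than two factors $r$ have the same expectation under both priors. Hence
\[
\Big|\E\prod_ip^0_{X_i}(y_i)-\E\prod_ip^1_{X_i}(y_i)\Big|\le\sum_{j=2}^k\binom kj\Big(\frac32\Big)^{k-j}j\,Ca\,(Cb)^{j-1}\le C^kab .
\]
Both mixture densities are at least $2^{-k}$. The squared Hellinger distance for the component is thus zero if $k=1$, and at most $C^k\rho^2$ otherwise.

By Cayley's formula, the expected number of components of size $k\ge2$ is at most
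\[
\binom nkk^{k-2}(4h)^{q(k-1)}\le n(Cnh^q)^{k-1}.
\]
Squared Hellinger distance is subadditive over products. Averaging over the design, the squared distance between the two mixtures is at most
\[
\rho^2n\sum_{k\ge2}C^k(Cnh^q)^{k-1}\le Cn^2h^q\rho^2,
\]
provided $nh^q$ is sufficiently small. Consequently $R_n(\rho)\ge1-Cnh^{q/2}\rho$.

If $0<s<q/2$ and $\rho\le\rho_n$, fix $\kappa$ and solve $\rho=\kappa^3h^s$ for $h$. Then $nh^q\le Cn^{1-2q/(2s+q)}\to0$ and $nh^{q/2}\le C/\rho_n$, which gives the stated bound. If $s=0$, then $\rho=\kappa^3$ does not depend on $h$, and we let $h\to0$ with $n$ fixed.\qed

\subsection{Proof of Theorem~\ref{main}}

The upper bounds follow from Proposition~\ref{structure} and Corollary~\ref{power}. Let $e$ be as in Section~\ref{structureproof}. Theorem~\ref{lower}(i), with $P_*=P_0$ and $u=v=0$, gives the lower bound $n^{-1/2}$.

If the type is $k\ge1$, then condition (C$(k-1)$) fails on $\mathcal P_\eta$. So there are $P\in\mathcal P_\eta$ and tangent directions $u,v$ with $\ddot\theta_P(u,v)\ne0$, where $v$ is a shape direction if $k=2$ and both are if $k=3$. Let $Q$ be the law proportional to $|u|+|v|+|e|$, and put $P_*=(1-t)P+tQ$. Replace $u$ by $u-\{\dot\theta_{P_*}(u)/\dot\theta_{P_*}(e)\}e$, and do the same for $v$. The new directions are tangent at $P_*$, have the same values of $m$, and have bounded densities relative to $P_*$, as does $e$. By continuity, $P_*\in\mathcal P_\eta$ and $\ddot\theta_{P_*}(u,v)\ne0$ for small $t>0$. Theorem~\ref{lower}(ii) applies with the pair $(t_1,t_2)$ of Table~\ref{types}.\qed

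\subsection{Proof of Theorem~\ref{axiom}}

\emph{Part (i).} This is a mixing argument of the kind used by \citet{RR}. Let $Q_0,Q_1$ be the two laws. The alternative has $X$ uniform and $P_x=(1-x_1)Q_0+x_1Q_1$. Partition $[0,1]^q$ into cubes of side $h$, and attach an independent uniform variable $W_j$ on $[0,1]$ to each. On cube $j$, set $P_x=Q_1$ if $W_j\le x_1$ and $P_x=Q_0$ otherwise. Every realization satisfies $H_0$ and has a constant conditional mean. Given a design with no two points in one cube, the mixture of these null distributions equals the alternative. Their total variation distance is thus at most $n^2h^q$. Let $h\to0$.

\emph{Part (ii), the representation.} This step is an implicit-utility representation in the spirit of \citet{De}. Let $\mu_*=0$ in the absolute case and $\mu_*=1$ in the relative case. Let $\mathcal K$ be the set of compactly supported laws with mean $\mu_*$, and write $\delta=\delta_{\mu_*}$. By hypothesis, the level sets of $\theta$ in $\mathcal K$ are convex. By monotonicity and invariance, $\theta(\delta)=\inf\theta<c$.

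For $Q\in\mathcal K_+=\{Q\in\mathcal K:\theta(Q)\ge c\}$, there is a unique $\ell(Q)\ge1$ such that
\[
\tilde Q=\delta+(Q-\delta)/\ell(Q)
\]
has index $c$. By uniqueness, $\ell$ is weakly continuous on the members of $\mathcal K_+$ supported in a fixed compact interval. Let $Q=\sum_ia_iQ_i$ be a finite mixture of members of $\mathcal K_+$, and put $\bar\ell=\sum_ia_i\ell(Q_i)$. Then
\[
\delta+(Q-\delta)/\bar\ell=\sum_i\frac{a_i\ell(Q_i)}{\bar\ell}\,\tilde Q_i
\]
has index $c$. Hence $Q\in\mathcal K_+$ and $\ell(Q)=\bar\ell$. So $\ell$ is affine on the convex set $\mathcal K_+$, and it extends uniquely to the affine hull.

Choose $Q_+\in\mathcal K$ with $\theta(Q_+)>c$. By continuity we may assume that it charges $\mu_*$ and $\mu_*+1$. For any compactly supported law $Q$, let
\[
Q^\circ=Q-\{m(Q)-\mu_*\}(\delta_{\mu_*+1}-\delta).
\]
For each compact interval there is $t>0$ such that $(1-t)Q_++tQ^\circ\in\mathcal K_+$ for all $Q$ on that interval. The map $Q\mapsto\ell(Q^\circ)$ is therefore defined, affine and weakly continuous there. As finitely supported laws are dense,
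\[
\ell(Q^\circ)-1=\int\psi\,dQ,\qquad\text{where }\psi(y)=\ell(\delta_y^\circ)-1\text{ is continuous.}
\]

For $Q\in\mathcal K$ we have $Q^\circ=Q$. By construction, $\ell(Q)>1$ if $\theta(Q)>c$, and $\ell(Q)=1$ if $\theta(Q)=c$. If $\theta(Q)<c$, the segment from $Q_+$ to $Q$ has an interior point with index $c$, so $\ell(Q)<1$. Thus $\theta-c$ has the sign of $\int\psi\,dQ$ on $\mathcal K$. By invariance, it has the sign of $\vartheta$ everywhere.

\emph{Part (ii), the dichotomy.} Let the interior of $I$ contain the support of $Q_+$. Since $\int\psi\,d\delta<0<\int\psi\,dQ_+$, the function $\psi$ is not affine on $I$. Smooth $\delta$ and $Q_+$ with a narrow symmetric mollifier. Mix each with a small amount of a $C^\infty(\R)$ density that has mean $\mu_*$ and is positive exactly on the interior of $I$. A suitable mixture $P_*$ of the two results has mean $\mu_*$, satisfies $\vartheta(P_*)=0$, and has a $C^\infty(\R)$ density positive on the interior of $I$.

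Consider directions whose densities are smooth and compactly supported in the interior of $I$, and identify laws and directions with their densities. Take $m(u)=1$ and $m(v)=m(e)=0$, with $\int\psi v=0$ and $\int\psi e=1$. For $P=P_*+au+bv+ze$, the value of $\vartheta$ is
\[
\Theta=\int\psi(y)P(y+a)\,dy\qquad\text{or}\qquad\Theta=\int\psi(y)(1+a)P((1+a)y)\,dy
\]
in the absolute and relative cases, respectively. This is infinitely differentiable in $(a,b,z)$ although $\psi$ is only continuous. We have $\Theta_b(0)=0$ and $\Theta_z(0)=1$, and adding a multiple of $e$ to $u$ makes $\Theta_a(0)=0$. Moreover,
\[
\Theta_{ab}(0)=\int\psi(y)v'(y)\,dy\qquad\text{or}\qquad\Theta_{ab}(0)=\int\psi(y)\{yv(y)\}'\,dy .
\]

Suppose this is nonzero for some $I$ and $v$. Then Theorem~\ref{lower}(ii), applied to $\vartheta$ with $(t_1,t_2)=(\tau,0)$, gives (b) for this interval and for all larger ones.

Otherwise, for each $I$, the distribution $\psi'$, or $y\psi'$, annihilates every test function orthogonal to $1$, $y$ and $\psi$. It therefore lies in their span:
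\[
\psi'=t\psi+A+By\qquad\text{or}\qquad y\psi'=t\psi+A+By
\]
on the interior of $I$. The right sides are continuous, so the equations hold classically. Up to an affine term and a nonzero factor, the nonaffine solutions of the first are $y^2$ if $t=0$, and $e^{ty}$ otherwise. Those of the second are $\log y$ if $t=0$, $y\log y$ if $t=1$, and $y^t$ otherwise. These functions are analytic, so one formula holds on the whole domain. Hence $\vartheta$ is a nonconstant affine function of one of the type 1 features with $p=1$ in Table~\ref{examples}. This identifies the level set, and Corollary~\ref{power} gives (a). Cases (a) and (b) exclude each other, as is seen by taking $\tau=q/4$.\qed

\end{document}
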